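# Optimal Rates of Inference for Learning Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** The goal of this paper is to determine how accurately $N$ sampled generalized second price auctions reveal the set of values and regrets that rationalize the bids of a learning agent. Nekipelov, Syrgkanis and Tardos bounded the Hausdorff error by $O((N^{-1}\log N)^{\gamma/(2\gamma+1)})$ when the cost of clicks is convex and has smoothness $\gamma$. We show that the error is $O(N^{-1/2})$ whenever the set has nonempty interior, with no convexity, smoothness or continuity assumption. We then find the minimax risk up to constant factors for every smoothness and for arbitrarily thin sets. We also find it when the market reacts to the sampled auctions, where consistent estimation can be impossible however smooth the cost is. Finally, we give the minimax rate for the value of smallest regret, which is slower than the rate for the set.

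## 1. Introduction

Classical econometrics recovers a bidder's value by assuming that her bid is a best response. For bidders who are still learning, Nekipelov, Syrgkanis and Tardos [2015], henceforth NST, proposed to assume only that regret is small. The object of inference is then the *rationalizable set*: all pairs $(v,\epsilon)$ such that the observed bids have regret at most $\epsilon$ under value $v$.

Auction logs are large, so this set is computed from a sample of $n$ auctions in each of $T$ periods. Let $N=nT$, and let $f$ give the bidder's additional cost as a function of her additional clicks. The main theorem of NST concerns the part of the set below a regret cap. It bounds the Hausdorff error by $O((N^{-1}\log N)^{\gamma/(2\gamma+1)})$ when $f$ is convex with Hölder smoothness $\gamma$. For Lipschitz $f$ this is $O((N^{-1}\log N)^{1/3})$.

That rate comes from nonparametric regression [Stone 1982], where an observation is a noisy value of a function at one point. A logged auction is more informative, because it can be replayed at every bid. On the other hand, data from a learning market need not be independent. If the participants have reacted to the very auctions that the analyst uses, later periods depend on earlier sampling errors. We determine the effect of both features.

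**Our contribution.** Call the height of the capped set its *slack*. We prove that, over markets with slack at least $s$, the minimax Hausdorff risk is of order

$$
\frac{\eta}{(s+\eta)^{1/\beta}},\qquad \eta=\sqrt{K/N},\qquad \beta=\min\{\max\{\gamma,1\},2\}. \tag{1}
$$

Here $K=1$ under independent subsampling, which is the setting of NST. When the market may react to the sample, $K=\min\{T,\log\Lambda\}$, where $\Lambda\in[3,\infty]$ bounds the slopes of the average click and cost curves in the bid. One estimator, with no tuning parameter, attains (1) in all cases (Theorem 1). No estimator does better, even with two positions and two opponents (Theorem 2).

For fixed positive slack, subsampling thus gives the rate $N^{-1/2}$. This is polynomially faster than the NST bound for every $\gamma$, and it needs no assumption on $f$. Smoothness affects the rate only for thin sets, and only through its range between $1$ and $2$.

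The rate $N^{-1/2}$ survives arbitrary reactions of the market if the average curves are Lipschitz in the bid. Without a slope bound, the optimal rate is $n^{-1/2}$, so additional periods do not help in the worst case. This holds however smooth $f$ is.

In Section 7 we turn to the value of smallest regret. For $\gamma>1$ its minimax rate under subsampling is $N^{-(\gamma-1)/\max\{2,\,2\gamma-1\}}$, with a change of regime at $\gamma=3/2$.

**Further Related Work.** Jalaly, Nekipelov and Tardos [2017] apply the NST framework to another market, using the value of smallest additive regret. Nisan and Noti [2017] and Noti and Syrgkanis [2020] study other point estimates and bid prediction. Lomys and Magnolfi [2024] derive set estimators from equilibrium restrictions implied by no regret. Hartline [2026] surveys the area. We know of no earlier minimax analysis of the rationalizable set. Barbara et al. [2026] give one for a different object, the payoff matrices consistent with approximate equilibrium play.

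Root-$N$ estimation of identified sets from independent data is familiar [Chernozhukov, Hong and Tamer 2007; Beresteanu and Molinari 2008]. In auctions, the closest result is due to Balcan, Sandholm and Vitercik [2019]. They estimate the gain from misreporting in the generalized second price auction from i.i.d. samples at rate $\tilde O(N^{-1/2})$, with a factor polynomial in the number of bidders; see also Fu and Lin [2020]. Our bound for subsampling also rests on standard empirical process tools, but it has no logarithm and no dependence on the number of bidders.

For dependent data, empirical distribution functions need not converge uniformly [Rakhlin, Sridharan and Tewari 2015]. The reason is the binary search that makes thresholds hard to learn online [Littlestone 1988]. A density bound repairs this at a logarithmic price [Haghtalab, Roughgarden and Shetty 2021]. In particular, Mineiro and Howard [2023] give time-uniform bands of width about $\sqrt{\log(\Lambda N)/N}$ for an averaged conditional distribution function. At a fixed horizon we avoid the $\log N$ by martingale chaining with brackets, in the manner of van de Geer [1995]. Our lower bound borrows the binary search. The main additional work is to make it defeat every estimator while keeping $f$ smooth and convex.

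## 2. No-Regret Learning in Sponsored Search Auctions

We follow the model of NST. Fix one advertiser and scale her bids to lie in $[0,1]$. An auction $\theta$ specifies the opponents' bids, the scores, the reserves and the click rates. Bidders are ordered by rank-score, which is score times bid. Higher positions receive more clicks, and the price of a click is the least bid that would retain the position.

Let $P(b;\theta)$ and $C(b;\theta)$ be the advertiser's click probability and expected payment at bid $b$. Both are nondecreasing in $b$ and take values in $[0,1]$. We break ties in her favor, so both are right-continuous. Our upper bounds use no other property of the auction.

In period $t=1,\dots,T$ she bids $b^t$ and faces auctions with distribution $D^t$. Put $P^t(b)=\mathbb E_{\theta\sim D^t}P(b;\theta)$ and

$$
P(b)=\frac1T\sum_t P^t(b),\qquad P^0=\frac1T\sum_tP^t(b^t),\qquad \Delta P(b)=P(b)-P^0 .
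$$

Define $C^t,C,C^0,\Delta C$ in the same way. Her average regret under value $v$ is

$$
R(v)=\sup_{b}\,\bigl(v\,\Delta P(b)-\Delta C(b)\bigr).
$$

This function is convex and $1$-Lipschitz.

**Definition 1 (Rationalizable Set).** Given a value bound $V\ge1$ and a regret cap $\bar\epsilon$, let

$$
\mathcal{NR}_B=\{(v,\epsilon):0\le v\le V,\ R(v)\le\epsilon\le\bar\epsilon\}.
$$

The *slack* is $\bar\epsilon-\min_{[0,V]}R$.

The set is nonempty exactly when the slack is nonnegative, and it has interior exactly when the slack is positive. NST do not impose $v\le V$. Their set, if nonempty, is bounded only when $\Delta P(1)>0$, and it then equals ours for every $V\ge(1+\bar\epsilon)/\Delta P(1)$.

## 3. Sampling Model

The analyst knows $V$ and $\bar\epsilon$. In each period she observes $b^t$ and $n$ auctions. We consider two models.

**Subsampling.** The sequence $(b^t,D^t)$ is fixed. The sampled auctions are independent, and those of period $t$ have law $D^t$. This describes sampling with replacement from a completed log. We set $K=1$.

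**Feedback.** There is a filtration $(\mathcal F_t)$, which may contain information hidden from the analyst. The pair $(b^t,D^t)$ is $\mathcal F_{t-1}$-measurable. The $n$ auctions of period $t$ are $\mathcal F_t$-measurable and, given $\mathcal F_{t-1}$, are i.i.d. with law $D^t$. The set $\mathcal{NR}_B$ is now random. We assume that $P$ and $C$ are almost surely $\Lambda$-Lipschitz for some $\Lambda\in[3,\infty]$, where $\Lambda=\infty$ imposes nothing. We set $K=\min\{T,\log\Lambda\}$.

In both models we write $\eta=\sqrt{K/N}\le1$.

**The Estimator.** Replace each $D^t$ by the empirical distribution of its sample, and mark the resulting quantities with hats. Put $\hat\epsilon=\max\{\bar\epsilon,\min_{[0,V]}\widehat R\}$ and

$$
\widehat{\mathcal{NR}}_B=\{(v,\epsilon):0\le v\le V,\ \widehat R(v)\le\epsilon\le\hat\epsilon\}.
$$

This is the empirical rationalizable set, with the cap raised if needed to keep it nonempty.

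## 4. Stability Properties of the Rationalizable Set

We first convert an error in $R$ into an error in the Hausdorff distance $d_H$. Where the graph of $R$ meets the cap at a shallow angle, a small vertical error causes a large horizontal one. To measure this effect, let $w(x)$ be the length of the interval $\{v\in[0,V]:R(v)\le\min_{[0,V]}R+x\}$. The next lemma uses the usual error-bound argument for convex inequalities [Robinson 1975].

**Lemma 1.** *If the slack equals $s\ge0$ and $|\widehat R-R|\le e$ on $[0,V]$ for some $e>0$, then*

$$
d_H(\widehat{\mathcal{NR}}_B,\mathcal{NR}_B)\le e+6e\,\frac{w(s+2e)}{s+2e}.
$$

*Proof.* Let $v^*$ minimize $R$ on $[0,V]$. Let $J$ and $\hat J$ be the projections of the true and estimated sets on the value axis. Since $\bar\epsilon\le\hat\epsilon\le\bar\epsilon+e$, both lie in the interval $\{R\le\bar\epsilon+2e\}$, which has length $w=w(s+2e)$. We claim that $d_H(J,\hat J)\le\rho:=3ew/(s+2e)$.

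Take $v\in\hat J$ and move it a fraction $2e/(s+2e)$ of the way to $v^*$. By convexity the new point has $R\le\bar\epsilon$, so it lies in $J$.

Now take $v\in J$. If $s\ge e$, move it a fraction $e/s\le3e/(s+2e)$ of the way to $v^*$. The new point has $R\le\bar\epsilon-e$, so it lies in $\hat J$. If $s<e$, then $\rho\ge w$ and any point of $\hat J$ will do. This proves the claim.

Finally, if $v\in J$ and $v'\in\hat J$ are within $\rho$, the endpoints of $[R(v),\bar\epsilon]$ and $[\widehat R(v'),\hat\epsilon]$ differ by at most $e+\rho$. Hence the two sets are within $e+2\rho$. ∎

The trivial bound $w\le V$ always holds. It can be improved under the following assumption.

**Assumption 1.** Write $\gamma=k+\alpha$ with $k\ge0$ an integer and $\alpha\in(0,1]$. The function $P$ is continuous, the range of $\Delta P$ contains $[-\kappa,\kappa]$, and $\Delta C=f\circ\Delta P$ for a convex function $f$. The function $f$ and its derivatives up to order $k$ are bounded by $L$, and $|f^{(k)}(z)-f^{(k)}(z')|\le L|z-z'|^\alpha$. Here $\kappa>0$ and $L\le V$.

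**Remark.** Convexity corresponds to the increasing incremental cost per click assumed by NST, and $\gamma$ is their smoothness parameter. The condition on $\kappa$ says that the advertiser could have obtained both more and fewer clicks than she did. We write $\gamma=0$ when the assumption is not imposed at all. From now on $\beta$ is as in (1), and constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $\gamma,L,\kappa,V$.

**Lemma 2.** *For every $\gamma\ge0$ and $x>0$ we have $w(x)\lesssim x^{1-1/\beta}$. If $\gamma>1$, the unique minimizer of $R$ is $v^*=f'(0)$, and $R(v^*)=-f(0)$.*

*Proof.* If $\gamma\le1$ or $x>1$, the bound follows from $w\le V$.

Let $\gamma>1$. We have $R(v)=\sup_z(vz-f(z))\ge-f(0)$. Equality holds exactly at $v^*=f'(0)$, which lies in $[0,V]$. Smoothness gives $f(z)\le f(0)+v^*z+L|z|^\beta$, so

$$
R(v)-R(v^*)\ge|v-v^*|\,z-Lz^\beta\qquad(0<z\le\kappa).
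$$

Thus $w(x)\le2(x+Lz^\beta)/z$. For $x\le1$, take $z=\kappa x^{1/\beta}$. ∎

## 5. Inference at the Optimal Rate

We do not estimate $f$. We work directly with the error in the two curves,

$$
\xi=\sup_b|\Delta\widehat P(b)-\Delta P(b)|+\sup_b|\Delta\widehat C(b)-\Delta C(b)|,
$$

which satisfies $|\widehat R-R|\le V\xi$ on $[0,V]$. Monotonicity in the bid is what keeps $\xi$ small. Below, $\|Z\|_2=(\mathbb EZ^2)^{1/2}$.

**Lemma 3.** *Let $g_1,\dots,g_m$ be independent random functions from a compact interval to $[0,1]$, each nondecreasing and right-continuous. Put $\bar g_j=\sup g_j$ and $Z=\sup_b|\frac1m\sum_j(g_j(b)-\mathbb Eg_j(b))|$. Then*

$$
\|Z\|_2\le\frac4m\Bigl(\sum_j\mathbb E\bar g_j\Bigr)^{1/2},\qquad \mathbb E\exp\bigl(x(Z-\mathbb EZ)\bigr)\le \exp\bigl(x^2/(8m)\bigr)\quad(x\ge0).
$$

*Proof.* By symmetrization, $\|Z\|_2\le\frac2m\bigl\|\sup_b|\sum_j\sigma_jg_j(b)|\bigr\|_2$, where the $\sigma_j$ are independent random signs. Condition on the $g_j$ and write

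$$
\sum_j\sigma_jg_j(b)=\int_0^1\sum_j\sigma_j\bar g_j\,\mathbf 1\{g_j(b)>u\bar g_j\}\,du .
$$

For fixed $u$, the sets $\{j:g_j(b)>u\bar g_j\}$ grow with $b$. The integrand is therefore a partial sum of the terms $\sigma_j\bar g_j$, taken in an order that does not depend on $b$ or on the signs. By Doob's inequality, the largest absolute partial sum has $L^2$ norm at most $2(\sum_j\bar g_j^2)^{1/2}$. Minkowski's inequality and $\bar g_j^2\le\bar g_j$ give the first claim.

Changing one $g_j$ changes $Z$ by at most $1/m$. The second claim is thus the bounded differences inequality [McDiarmid 1989]. ∎

**Lemma 4.** *In both sampling models, for every $\delta\in(0,1)$, we have $\xi\lesssim\sqrt{(K+\log(1/\delta))/N}$ with probability at least $1-\delta$. Consequently $\|\xi\|_2\lesssim\eta$.*

*Proof.* Reveal the auctions one at a time. Then $\widehat P^0-P^0$ is an average of $N$ martingale differences bounded by $1$, so Azuma's inequality bounds it as required. It remains to bound $Z=\sup_b|W(b)|$, where $W=\widehat P-P$. The cost terms are treated identically, and a union bound combines the four estimates. Under subsampling, Lemma 3 gives the bound on $Z$ directly. Under feedback we prove two bounds.

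First, $Z\le\frac1T\sum_tZ_t$, where $Z_t=\sup_b|\widehat P^t(b)-P^t(b)|$. Apply Lemma 3 to each $Z_t$ conditionally on $\mathcal F_{t-1}$. This gives $\mathbb E\exp(x(Z-4/\sqrt n))\le\exp(x^2/(8N))$ for $x\ge0$. Hence, with probability at least $1-\delta$,

$$
Z\le4\sqrt{T/N}+\sqrt{\log(1/\delta)/(2N)} .
$$

Second, suppose $\Lambda<\infty$. Put $l_0=\lceil\log_2\Lambda\rceil$, $u=l_0+3+\log(1/\delta)$ and $\rho=\sqrt{u/N}$. We show that $Z\lesssim\rho$ with probability at least $1-\delta$, and we may assume $\rho<1$.

Let grid $l\ge0$ consist of the multiples of $2^{-l_0-l}$ in $[0,1]$. Between neighbors in this grid, $P$ rises by at most $2^{-l}$. The *links* of level $0$ are the values of $W$ on grid $0$. The links of level $l\ge1$ are the increments of $W$ between neighbors in grid $l$.

A variable in $[0,1]$ has variance at most its mean. So $N$ times a link of level $l$ is a sum of martingale differences bounded by $1$, with total conditional variance at most $N2^{-l}$. By Freedman's inequality [1975], such a sum exceeds $\sqrt{2xN2^{-l}}+2x/3$ in absolute value with probability at most $2e^{-x}$. Take $x=(l+1)u$. The probability that some link violates its bound is at most

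$$
\sum_{l\ge0}2^{l_0+l+2}e^{-(l+1)u}\le2^{l_0+3}e^{-u}\le\delta .
$$

Suppose no link does. Let $l^*$ be the first level with $2^{-l^*}\le\rho$, so that $\rho\le2^{1-l}$ for $l\le l^*$. On grid $l^*$, each value of $W$ is a sum of at most one link per level. Its absolute value is therefore at most

$$
\rho\sum_{l\le l^*}\Bigl(\sqrt{2(l+1)2^{-l}}+(l+1)2^{1-l}\Bigr)\lesssim\rho .
$$

Since $\widehat P$ and $P$ are monotone, passing from this grid to all bids adds at most $2^{-l^*}\le\rho$.

Using the better of the two bounds proves the first claim. Integrating the tail gives the second. ∎

We can now state the rate of convergence.

**Theorem 1.** *Let $\gamma\ge0$ and $s\in[0,1]$. Suppose that, almost surely, the slack is at least $s$ and, if $\gamma>0$, Assumption 1 holds. In both sampling models, with probability at least $1-\delta$,*

$$
d_H(\widehat{\mathcal{NR}}_B,\mathcal{NR}_B)\lesssim\frac1{(s+\eta)^{1/\beta}}\sqrt{\frac{K+\log(1/\delta)}N}.
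$$

*Moreover, $\mathbb E\,d_H(\widehat{\mathcal{NR}}_B,\mathcal{NR}_B)\lesssim\eta\,(s+\eta)^{-1/\beta}$.*

**Remark.** With $\gamma=0$ and subsampling, the expected error is $O(1/(s\sqrt N))$, with a constant that depends only on $V$. The estimator uses none of $\gamma,L,\kappa,s,\Lambda$, and it is the same in both models.

*Proof.* If $\xi=0$, the two sets coincide. Otherwise apply Lemma 1 with $e=V\xi$ and the actual slack, followed by Lemma 2. Since the slack is at least $s$ and $s+\xi\le5$,

$$
d_H\lesssim\xi+\frac{\xi}{(s+\xi)^{1/\beta}}\lesssim\frac{\xi}{(s+\xi)^{1/\beta}}\le\frac{\xi+\eta}{(s+\eta)^{1/\beta}} .
$$

The last step uses that $x\mapsto x(s+x)^{-1/\beta}$ is nondecreasing. Lemma 4 gives both claims. ∎

## 6. Limits of Inference

We now show that Theorem 1 cannot be improved. Assumption 1 with $\gamma=1$ implies it for every smaller $\gamma$, and $\beta=1$ throughout that range. We may therefore take $\gamma\ge1$ in the constructions.

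### 6.1. A Family of Markets

There are two positions, with click rates $1$ and $1/2$, and there is no reserve. The advertiser has score $1$ and faces two opponents with random rank-scores.

Let $\mu$ be a distribution with a density on $[1/2,1]$, and let $h:[1/2,1]\to[0,1/4]$ be a function, which we call the *markup*. The market $D(\mu,h)$ generates an auction as follows. Draw $x\sim\mu$ and, independently, $y\sim\mathrm{Unif}[0,1/2]$. Toss a coin with heads probability $4h(x)$. After heads, with probability $1/(4x-1)$, the rank-scores are $(y,x)$. In all other cases they are $(y,y)$ or $(x,x)$, with equal probability.

**Lemma 5.** *If $D^t=D(\mu,h)$, then $dP^t=db$ and $dC^t=b\,db$ on $[0,1/2]$. On $[1/2,1]$,*

$$
dP^t=\tfrac12\,d\mu,\qquad dC^t=(b+h(b))\,dP^t .
$$

*Proof.* Against $(y,x)$, the click probability jumps by $1/2$ at $y$ and at $x$. The cost jumps by $y/2$ and by $x-y/2$. The even mixture of $(y,y)$ and $(x,x)$ has the same click jumps, and cost jumps $y/2$ and $x/2$.

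The only difference is an extra cost of $(x-y)/2$ at $x$. Given $x$, it has mean $(4x-1)/8$ and is incurred with probability $4h(x)/(4x-1)$. It therefore contributes $h(x)/2$. ∎

Next we choose a reference cost curve. Let $\Phi$ and $\varphi$ be the distribution function and density of the symmetric Beta law with both parameters $\lceil\gamma\rceil+3$. Set

$$
z_0=\tfrac58,\qquad \ell=\tfrac1{128},\qquad I=[z_0-\ell,\ z_0+3\ell].
$$

For $0<r\le\ell$, define $F_r$ on $[0,1]$ by $F_r(0)=0$ and $F_r'(z)=z+H_r(z)$, where

$$
H_r(z)=\tfrac18\Phi(16z-8)+\tfrac1{128}\,r^{\beta-2}\min\{(z-z_0+r)_+,\,2r\}.
$$

The second term is omitted when $\gamma\ge2$. The function $H_r$ is nondecreasing, vanishes on $[0,1/2]$, and lies in $[1/8,9/64]$ on $[9/16,1]\supset I$. In all cases, almost everywhere,

$$
F_r''\ge1\ \text{ on }[0,1],\qquad F_r''\ge\tfrac12+\tfrac1{128}r^{\beta-2}\ \text{ on }[z_0-r,z_0+r]. \tag{2}
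$$

Since $r^{\beta-2}\min\{x,2r\}\le2x^{\beta-1}$, the Hölder norm of order $\gamma$ of $F_r$ is bounded uniformly in $r$. We take $L_0(\gamma)\ge2$ to exceed this bound by $2$, and assume from now on that $V\ge L\ge L_0$ and $\kappa\le1/4$.

We fix the advertiser's bids as follows. Let $T\ge2$ and $a=\lfloor T/2\rfloor/T\in[1/3,1/2]$. In the last $aT$ periods she bids $1$, and the market is $D(\mathrm{Unif}[1-a/2,1],H_r)$. In the other periods, which we call *free*, she bids $(z_0-a)/(1-a)<1/2$. Their markets will have $\mu$ supported on $[1/2,1-a/2]$, an interval containing $I$.

By Lemma 5, $P^0=z_0$, and $C^0$ does not depend on the choice of the free markets. Outside $[1/2,1-a/2]$ we have $dP=db$ and $dC=F_r'(b)\,db$.

We will perturb $F_r$ by functions of the form

$$
G(z)=A_1\Phi\Bigl(\frac{z-z_0+\ell}{2\ell}\Bigr)-A_2\Phi\Bigl(\frac{z-z_0-\ell}{2\ell}\Bigr),\qquad 0\le A_1,A_2\le\tau . \tag{3}
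$$

The derivative $G'$ vanishes outside $I$. Fix $\tau_0(\gamma)>0$ so small that, for $\tau\le\tau_0$, we have $|G'|\le1/64$, $|G''|\le1/2$, and Hölder norm of $G$ at most $1$.

**Lemma 6.** *Let $s\in[0,1]$ and $0<\tau\le\tau_0$, and set*

$$
r=\min\{\ell,\ (256(s+2\tau))^{1/\beta}\},\qquad \bar\epsilon=C^0-F_r(z_0)+s+\tau .
$$

*Suppose two choices of the free markets give $C=(F_r+G)\circ P$ and $C=(F_r-G)\circ P$. Then both satisfy Assumption 1 and have slack at least $s$. Their rationalizable sets are at Hausdorff distance $\gtrsim A_1(s+\tau)^{-1/\beta}$.*

*Proof.* The two cost functions are $f_\pm(z)=(F_r\pm G)(z_0+z)-C^0$ on $[-5/8,3/8]$. By (2) they are strictly convex, and they have the required smoothness. They are differentiable with $0\le f_\pm'\le2$, so the smallest regret is $-f_\pm(0)$. Since $G(z_0)=A_1/2$, the slacks are

$$
s_\pm=s+\tau\pm A_1/2\in(s,\ s+2\tau).
$$

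The lowest points of the two sets differ in height by $A_1$. This proves the claim if $r=\ell$, because then $s+\tau\gtrsim1$.

Suppose $r<\ell$. The largest $v$ with regret at most $\bar\epsilon$ is

$$
\bar v_\pm=\min_{z>0}\frac{f_\pm(z)+\bar\epsilon}z .
$$

For $f_+$, the derivative of this ratio has the sign of $\int_0^zuf_+''(u)\,du-s_+$. This expression is negative near $0$. For $z\ge r$ it is at least $r^\beta/256-s_+>0$, by (2). So the minimum is attained at some $z^*\in(0,r)$, and $\bar v_+=f_+'(z^*)\le V$. As $G\ge A_1/2$ on $[z_0,z_0+\ell]$,

$$
\bar v_+-\bar v_-\ge\frac{2G(z_0+z^*)}{z^*}\ge\frac{A_1}r\gtrsim\frac{A_1}{(s+\tau)^{1/\beta}} .\qquad ∎
$$

### 6.2. Indistinguishable Markets

For subsampling we use the two-point bound [Tsybakov 2009, Chapter 2]. If two laws of the sample have Kullback–Leibler divergence at most $1/2$, and their targets are at distance $d$, then every estimator has expected error at least $d/4$ under one of them.

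For feedback we need two different explanations of exactly the same coin tosses.

**Lemma 7.** *For every $m\ge1$ there is a random triple $(p^+,p^-,X)$ in $[0,1]^2\times\{0,1\}^m$ with the following properties.*

1. *For either sign, given $p^\pm$, the vector $X$ consists of independent coins of bias $p^\pm$, and $p^\mp$ is a function of $(p^\pm,X)$.*
2. *The difference $d=p^+-p^-$ has a symmetric law, $|d|\ge1/(10\sqrt m)$ almost surely, and $\mathbb E|d|\le1/\sqrt m$.*

*Proof.* Draw $p^+\sim\mathrm{Beta}(m,m)$, and let $X$ be $m$ independent coins of that bias. The posterior of $p^+$ is $\mathrm{Beta}(m+|X|,2m-|X|)$, where $|X|$ counts heads. Let $\Pi_X$ be its distribution function, and set

$$
p^-=\Pi_X^{-1}\bigl((\Pi_X(p^+)+\tfrac12)\bmod1\bigr).
$$

Given $X$, the variable $\Pi_X(p^+)$ is uniform, and rotation by $1/2$ is a measure-preserving involution. Hence $(p^+,p^-,X)$ and $(p^-,p^+,X)$ have the same law. This proves the first property and the symmetry of $d$.

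The posterior is log-concave with variance at least $1/(18m)$. A log-concave density with variance $\sigma^2$ is at most $1/\sigma$ [Lovász and Vempala 2007, Lemma 5.5], so the posterior density is at most $5\sqrt m$. The interval between $p^+$ and $p^-$ has posterior mass $1/2$, which gives $|d|\ge1/(10\sqrt m)$. Finally, $\mathbb E|d|\le2\sqrt{\operatorname{Var}p^+}=(2m+1)^{-1/2}$. ∎

**Theorem 2.** *Let $\gamma\ge0$, $0<\kappa\le1/4$ and $V\ge L\ge L_0(\max\{\gamma,1\})$. Let $n\ge1$, $T\ge2$, $s\in[0,1]$ and $\Lambda\in[3,\infty]$. In each sampling model,*

$$
\inf_{\widehat S}\ \sup\ \mathbb E\,d_H(\widehat S,\mathcal{NR}_B)\ \asymp\ \frac{\eta}{(s+\eta)^{1/\beta}} .
$$

*The infimum is over all estimators. The supremum is over all generalized second price markets, bid sequences and caps that satisfy the hypotheses of Theorem 1.*

**Remark.** The subsampling instances in the proof satisfy all the assumptions of NST. At $s=0$ their risk is at least of order $N^{-1/4}$ for every $\gamma$, and it does not tend to zero if $\gamma\le1$. So no estimator attains the NST rate uniformly without a condition on the slack. In the feedback instances, the distribution of scores reacts adversarially to the past. We do not claim that standard bidding algorithms produce such reactions.

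*Proof.* The upper bound is Theorem 1. For the lower bound we choose $\tau\asymp\eta$ and take $r$ and $\bar\epsilon$ from Lemma 6. Note that then $\tau(s+\tau)^{-1/\beta}\asymp\eta(s+\eta)^{-1/\beta}$.

*Subsampling.* Take $A_1=A_2=\tau=c_1N^{-1/2}$, where $c_1$ is a small constant. In every free period use the market $D(\mathrm{Unif}[1/2,1-a/2],H_r\pm G')$. By Lemma 5, $P(b)=b$ and $C=F_r\pm G$.

The two markets differ only in the bias of the coin when $x\in I$. There both biases lie in $[1/4,3/4]$, and they differ by $O(\tau)$. The divergence between the samples is thus $O(N\tau^2)$, which is at most $1/2$ for small $c_1$. The two-point bound and Lemma 6 prove the claim.

These instances have $2$-Lipschitz curves, so they also belong to the feedback model. They settle that model when $K\le K_0$, for any constant $K_0$.

*Feedback.* Put $\lambda_0=\min\{\tau_0,\ \ell/(40\|\varphi\|_\infty)\}$ and $M=\lfloor\lambda_0K\rfloor$. We may assume that $K$ exceeds a large constant, so that $M\ge16$ and $2\|\varphi\|_\infty3^M\le\Lambda$.

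Begin the free periods with $M$ blocks of $\lfloor\lambda_0T/M\rfloor\ge1$ periods each. The blocks occupy a fraction $\lambda\in[\lambda_0/2,\lambda_0]$ of all periods, and each contains $m=\lambda N/M$ auctions. Set

$$
\tau=\frac{\lambda}{4\sqrt m}=\frac14\sqrt{\frac{\lambda M}N}\asymp\eta .
$$

Then $\tau\le\tau_0$. Take independent copies $(p_j^+,p_j^-,X_j)$, $j\le M$, of the triple in Lemma 7, and put $d_j=p_j^+-p_j^-$. We build two feedback processes on this probability space, called world $+$ and world $-$.

*Step 1: sorting the blocks.* Let $I_1=I$. Let $J_j$ be the middle third of $I_j$, and let $\mu_j$ be the law with density $\varphi$ rescaled to $J_j$. In world $\pm$, block $j$ uses the market $D(\mu_j,p_j^\pm/4)$, with $X_j$ as its coins. All other draws are shared between the worlds. After the block, let $I_{j+1}$ be the right third of $I_j$ if $d_j>0$, and the left third otherwise.

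Each world is a valid feedback process by Lemma 7. Its own bias is drawn before the block, the coins are conditionally independent, and the other bias is computed after the block. The auctions in the blocks are identical in the two worlds. Moreover, every $J_j$ with $d_j>0$ lies to the left of every $J_j$ with $d_j<0$.

On $[1/2,1]$, the blocks contribute the measure $\nu=\frac{\lambda}{2M}\sum_j\mu_j$ to $dP$. They contribute $(b+h_0^\pm)\,d\nu$ to $dC$, where $h_0^\pm=p_j^\pm/4$ on $J_j$.

Let $\mathcal E$ be the event that $\sum_j|d_j|\le4M/\sqrt m$ and that each sign occurs among the $d_j$ at least $M/4$ times. By the inequalities of Markov and Chebyshev, $\Pr(\mathcal E)\ge1-\frac14-\frac4M\ge\frac12$.

*Step 2: choosing the average click curve.* We specify a curve $P$ under which the difference in cost between the worlds is a smooth function of clicks. Step 3 will realize it. Outside $I$, set $P(b)=b$.

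On $\mathcal E$, let $S_1=\sum_{d_j>0}d_j$ and $S_2=\sum_{d_j<0}|d_j|$. Define

$$
U_1(b)=\sum_{d_j>0}\frac{d_j}{S_1}\,\mu_j[0,b],\qquad U_2(b)=\sum_{d_j<0}\frac{|d_j|}{S_2}\,\mu_j[0,b],
$$

$$
P(b)=z_0-\ell+2\ell\,\Phi^{-1}(U_1(b))+2\ell\,\Phi^{-1}(U_2(b))\qquad(b\in I),
$$

where $\Phi^{-1}$ maps $[0,1]$ onto $[0,1]$. This $P$ is continuous and nondecreasing, and it maps $I$ onto $I$. Take $A_i=\lambda S_i/(16M)$ in (3). The definition of $\mathcal E$ and Lemma 7 give $\tau/160\le A_i\le\tau$. By the sorting, $U_1$ reaches $1$ before $U_2$ leaves $0$. Hence $G\circ P=A_1U_1-A_2U_2$, and so

$$
2\,d(G\circ P)=\frac\lambda{8M}\sum_jd_j\,d\mu_j=(h_0^+-h_0^-)\,d\nu . \tag{4}
$$

Off $\mathcal E$, take $G=0$ and $dP=\frac{4\ell}M\sum_jd\mu_j$ on $I$.

We claim that in both cases

$$
4\,d\nu\le dP\le\|\varphi\|_\infty3^M\,db . \tag{5}
$$

Off $\mathcal E$ this follows from $\lambda\le2\ell$ and $|J_j|=4\ell\,3^{-j}$. On $\mathcal E$ it suffices to check each $J_j$. Suppose $d_j>0$; the other sign is symmetric. Put $\omega=d_j/S_1\ge1/(40M)$ and $\psi=\varphi\circ\Phi^{-1}$. In the interior of $J_j$,

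$$
dP=\frac{2\ell\,\omega}{\psi(U_1(b))}\,d\mu_j .
$$

Since $\psi\le\|\varphi\|_\infty$, this is at least $(2\lambda/M)\,d\mu_j=4\,d\nu$.

For the upper bound, $\psi$ is nonnegative and concave, because $\psi'=(\varphi'/\varphi)\circ\Phi^{-1}$ is decreasing. With $u=\mu_j[0,b]$ we have $U_1(b)=\omega u+(1-\omega)u'$ for some $u'\in[0,1]$. Hence $\psi(U_1(b))\ge\omega\psi(u)$. As $d\mu_j=\psi(u)\,db/|J_j|$, the slope of $P$ is at most $2\ell/|J_j|\le3^M$. This proves (5).

*Step 3: completing the market.* In all remaining free periods use one market $D(\mu,h^\pm)$, determined by the completed blocks. On $[1/2,1-a/2]$ define

$$
\frac{1-a-\lambda}2\,d\mu=dP-d\nu,\qquad g^\pm(b)=(F_r\pm G)'(P(b))-b,\qquad h^\pm=\frac{g^\pm-\vartheta h_0^\pm}{1-\vartheta}.
$$

Here $\vartheta=d\nu/dP$, taken to be $0$ outside the $J_j$. By (5), $\vartheta\le1/4$. The measure $dP-d\nu$ is nonnegative and has mass $(1-a-\lambda)/2$, so $\mu$ is a distribution.

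The markup is admissible. Outside $I$ it equals $H_r$. On $I$ we have $|P(b)-b|\le1/32$, $H_r\in[1/8,9/64]$ and $|G'|\le1/64$, so $g^\pm\in[1/16,3/16]$. Together with $0\le h_0^\pm\le1/4$ and $\vartheta\le1/4$, this gives $h^\pm\in[0,1/4]$.

By Lemma 5, the average click curve is now $P$, and $dC=(b+g^\pm)\,dP$ on $[1/2,1-a/2]$. Therefore $C=(F_r\pm G)\circ P$ on all of $[0,1]$. By (5) and the choice of $M$, both curves are $\Lambda$-Lipschitz. By Lemma 6, both worlds satisfy the hypotheses of Theorem 1 almost surely.

On $\mathcal E$, equation (4) says that $(g^+-g^-)\,dP=(h_0^+-h_0^-)\,d\nu$. Thus $h^+=h^-$ holds $\mu$-almost everywhere. Using shared draws in all later periods, the two worlds produce the same entire sample on $\mathcal E$. On that event their rationalizable sets are at distance $\gtrsim\tau(s+\tau)^{-1/\beta}$, by Lemma 6. Since $\Pr(\mathcal E)\ge1/2$, the triangle inequality shows that every estimator has expected error of at least this order in one of the worlds. ∎

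## 7. Point Prediction

In applications the rationalizable set is often summarized by the value of smallest regret. For $\gamma>1$ this is $v^*=f'(0)$, by Lemma 2. Estimating it means estimating a derivative, and here all of the smoothness of $f$ is useful.

**Theorem 3.** *Let $\gamma>1$, $0<\kappa\le1/4$, $V\ge L\ge L_0(\gamma)$ and $T\ge2$. Under subsampling, with the supremum taken over instances that satisfy Assumption 1,*

$$
\inf_{\hat v}\ \sup\ \mathbb E|\hat v-v^*|\ \asymp\ N^{-(\gamma-1)/\max\{2,\ 2\gamma-1\}} .
$$

**Remark.** NST use the value of smallest multiplicative regret and state that it inherits the convergence rate of the set. In the first pair of instances below, the bid is constant, regret vanishes exactly at $v^*$, and utility there is positive. Their point prediction then equals $v^*$. Its worst-case error is therefore at least of order $N^{-(\gamma-1)/(2\gamma-1)}$, which is slower than both their rate for the set and $N^{-1/2}$.

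*Proof. Upper bound.* Let $\zeta=N^{-1/\max\{2,2\gamma-1\}}\ge N^{-1/2}$, and write $\gamma=k+\alpha$. Choose weights $\omega_0,\dots,\omega_k$ such that $\sum_i\omega_iq(i)=q'(0)$ for every polynomial $q$ of degree at most $k$. Let $\hat b_i$ be the least bid with $\Delta\widehat P(b)\ge i\zeta$, or $1$ if there is none. Define

$$
\hat v=\frac1\zeta\sum_{i=0}^k\omega_i\,\widehat C(\hat b_i),
$$

clipped to $[0,V]$.

We first bound the local sampling error. Let $\Omega(x)$ be the sum of the oscillations of $\widehat P-P$ and $\widehat C-C$ on the interval $\{b:|\Delta P(b)|\le x\}$. Across this interval $P$ rises by at most $2x$ and $C$ by at most $2Lx$. Lemma 3, applied to increments from the left endpoint, gives $\|\Omega(x)\|_2\lesssim\sqrt{x/N}$.

Put $Y=\sum_{l\ge0}2^{-l}\Omega(2^l\zeta)$. Then $\|Y\|_2\lesssim\sqrt{\zeta/N}$, and $\Omega(x)\le2(x/\zeta)Y$ for all $x\ge\zeta$. Let $\rho=(k+1)\zeta+\xi$ and $\Omega=\Omega(\rho)$. Lemma 4 gives $\|\rho\|_2\lesssim\zeta$, so by Cauchy–Schwarz,

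$$
\mathbb E\,\Omega\lesssim\sqrt{\zeta/N}.
$$

We may assume that $N$ is large. The event $\rho>\kappa$ then has probability $O(1/N)$ and contributes $O(1/N)$ to the risk. Suppose $\rho\le\kappa$. Then $\Delta\widehat P$ crosses each level $i\zeta$ at a positive bid $\hat b_i$. Put $\hat z_i=\Delta P(\hat b_i)$. Since $P$ is continuous, $i\zeta-\hat z_i$ lies between the left limit and the value of $\Delta\widehat P-\Delta P$ at $\hat b_i$. It follows that $|\hat z_i-i\zeta|\le\xi$, hence $|\hat z_i|<\rho$, and hence $|\hat z_i-\hat z_0-i\zeta|\le\Omega$. Therefore

$$
\widehat C(\hat b_i)-\widehat C(\hat b_0)=f(\hat z_0+i\zeta)-f(\hat z_0)+O(\Omega).
$$

The weights sum to zero. Taylor's formula at $\hat z_0$ and the bound $|f'(\hat z_0)-f'(0)|\le L\xi^{\beta-1}$ now give

$$
|\hat v-v^*|\lesssim\zeta^{\gamma-1}+\Omega/\zeta+\xi^{\beta-1}.
$$

The expectation of the right side is $O(\zeta^{\gamma-1}+(N\zeta)^{-1/2}+N^{-(\beta-1)/2})=O(\zeta^{\gamma-1})$.

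*Lower bound.* We give two pairs of instances. For the first, let $r=\ell N^{-1/(2\gamma-1)}$. Fix a smooth function $\chi$ supported in $[-1,1]$ with $\chi'(0)=1$, and put $G(z)=c_1r^\gamma\chi((z-z_0)/r)$. In every period the advertiser bids $z_0$ and faces $D(\mathrm{Unif}[1/2,1],H_r\pm G')$.

Then $P(b)=b$ and $C=F_r\pm G$. For small $c_1$ the markups are admissible, $G$ has Hölder norm at most $1$, and (2) gives convexity. The divergence between the samples is $O(N\int G'^2)=O(c_1^2Nr^{2\gamma-1})$, which is at most $1/2$ for small $c_1$. The two values of $v^*$ differ by $2c_1r^{\gamma-1}$. The risk is thus $\gtrsim N^{-(\gamma-1)/(2\gamma-1)}$.

The second pair, for $\gamma\le3/2$, has identical average curves and differs in the clicks the advertiser actually obtained. Let $r=c_1N^{-1/2}$ and $\sigma(x)=\operatorname{sign}(3/4-x)$. All periods use the markup $H_r$. In a fraction $1-a$ of them she bids $3/4$, and $\mu$ has density $2(1\pm4r\sigma/(1-a))$. In the rest she bids $\frac34-\frac1{8a}\le\frac12$, and $\mu$ has density $2(1\mp4r\sigma/a)$.

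By Lemma 5, both instances have $P(b)=b$ and $C=F_r$, while $P^0=z_0\pm r$. Hence $v^*=F_r'(z_0\pm r)$, and by (2) the two values differ by at least $r^{\gamma-1}/64$. The divergence is $O(Nr^2)$, which is at most $1/2$ for small $c_1$. The risk is thus $\gtrsim N^{-(\gamma-1)/2}$. ∎

## References

- M.-F. Balcan, T. Sandholm and E. Vitercik. 2019. Estimating approximate incentive compatibility. arXiv:1902.09413.
- A. Barbara, R. Poiani, M. Bernasconi and A. Celli. 2026. Optimal rates for feasible payoff set estimation in games. arXiv:2602.04397.
- A. Beresteanu and F. Molinari. 2008. Asymptotic properties for a class of partially identified models. *Econometrica* 76.
- V. Chernozhukov, H. Hong and E. Tamer. 2007. Estimation and confidence regions for parameter sets in econometric models. *Econometrica* 75.
- D. Freedman. 1975. On tail probabilities for martingales. *Annals of Probability* 3.
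- H. Fu and T. Lin. 2020. Learning utilities and equilibria in non-truthful auctions. *NeurIPS*.
- N. Haghtalab, T. Roughgarden and A. Shetty. 2021. Smoothed analysis with adaptive adversaries. *FOCS*.
- J. Hartline. 2026. The economics of no-regret learning algorithms. arXiv:2601.22079.
- P. Jalaly, D. Nekipelov and É. Tardos. 2017. Learning and trust in auction markets. arXiv:1703.10672.
- N. Littlestone. 1988. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning* 2.
- N. Lomys and L. Magnolfi. 2024. Estimation of games under no regret: Structural econometrics for AI. CSEF Working Paper 739.
- L. Lovász and S. Vempala. 2007. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms* 30.
- C. McDiarmid. 1989. On the method of bounded differences. *Surveys in Combinatorics*.
- P. Mineiro and S. Howard. 2023. Time-uniform confidence bands for the CDF under nonstationarity. arXiv:2302.14248.
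- D. Nekipelov, V. Syrgkanis and É. Tardos. 2015. Econometrics for learning agents. *EC*. arXiv:1505.00720.
- N. Nisan and G. Noti. 2017. A "quantal regret" method for structural econometrics in repeated games. *EC*.
- G. Noti and V. Syrgkanis. 2020. Bid prediction in repeated auctions with learning. arXiv:2007.13193.
- A. Rakhlin, K. Sridharan and A. Tewari. 2015. Sequential complexities and uniform martingale laws of large numbers. *Probability Theory and Related Fields* 161.
- S. Robinson. 1975. An application of error bounds for convex programming in a linear space. *SIAM Journal on Control* 13.
- C. Stone. 1982. Optimal global rates of convergence for nonparametric regression. *Annals of Statistics* 10.
- A. Tsybakov. 2009. *Introduction to Nonparametric Estimation*. Springer.
- S. van de Geer. 1995. Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. *Annals of Statistics* 23.
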